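# Smooth Equivariance via Frame Averaging: Holonomy Determines the Minimal Frame Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many backbone evaluations frame averaging needs if the symmetrized model is to have $k$ continuous derivatives. For invariant outputs and every representation of a compact Lie group, we prove that the minimum is $\Theta(k^h)$, where $h$ is the dimension of a holonomy group attached to the representation. The law extends to proper actions with finitely many local types, which cover the Euclidean group and the Lorentz group on timelike data. A frame of bounded size can preserve infinite differentiability exactly when all slice representations are polar. For point clouds in three dimensions, the minimal size is $\Theta(k^3)$, or $\Theta(k)$ if the points are kept distinct. For permutations of $n$ points, one derivative already forces all $n!$ evaluations. We also construct finite frames of every finite order of smoothness for equivariant outputs and all compact Lie groups.

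## 1 Introduction

Frame averaging makes an arbitrary network exactly equivariant by evaluating it on a few transformed copies of the input (Puny et al., 2022). Its cost is the number of copies. Lin et al. (2024) showed that one evaluation suffices for many groups when no regularity is required. They identified two remaining obstacles: inputs with large stabilizers, and discontinuity. Dym et al. (2024) restored continuity for rotations and permutations using weighted frames of polynomial size. Physical models need more than continuity, since forces are first derivatives of an energy, vibrational spectra involve second derivatives, and anharmonic effects involve higher ones. To our knowledge, the cost of these derivatives has not been determined.

We determine this cost up to a factor depending only on the group action. It is governed by the *holonomy group*, which for a point cloud consists of the rotations obtainable by deforming the cloud at zero angular momentum. If this group has dimension $h$, then the smallest frame producing $C^k$ invariant models has size $\Theta(k^h)$. We use this law to classify the actions admitting a finite $C^\infty$ frame, and we compute $h$ for orthogonal, Euclidean, Lorentz and unitary symmetries. For permutations, we show that a differentiable frame saves nothing over full group averaging in the worst case.

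## 2 Background

We collect standard facts on group actions in Section 2.1 and define the size of a smooth frame in Section 2.2.

### 2.1 Group Actions

Let a compact Lie group $G$ with Lie algebra $\mathfrak g$ act orthogonally on a finite-dimensional real vector space $V$. The normal space to the orbit at $x$ is

$$\nu_x=\{y\in V:\langle Xx,y\rangle=0\text{ for all }X\in\mathfrak g\}.$$

Elements of $\mathfrak g$ act by skew-symmetric matrices. Hence $x\in\nu_x$, and $y\in\nu_x$ if and only if $x\in\nu_y$. In this case we call $x$ and $y$ *aligned*.

The stabilizer $G_x$ acts on $\nu_x$ by the *slice representation*, and $x$ is *regular* if this action is trivial. By the principal orbit theorem, the regular points form an open set $V_{\rm reg}$ whose complement has measure zero. They are exactly the points whose stabilizers lie in one particular conjugacy class (Bredon, 1972).

More generally, let a Lie group $G$ act smoothly and properly on a manifold $M$. Then $G_x$ is compact and acts on $\nu_x=T_xM/T_x(Gx)$. The slice theorem gives an invariant neighborhood of $Gx$, called a *tube*, that is equivariantly diffeomorphic to $G\times_{G_x}\nu_x$. Smooth invariant partitions of unity exist, and $M/G$ has covering dimension at most $\dim M$ (Palais, 1961; Duistermaat and Kolk, 2000). We say that the action has *finite type* if there are finitely many pairs $(G_x,\nu_x)$ up to isomorphism.

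### 2.2 Frame Averaging

Let $W$ be an orthogonal representation of $G$. Invariant outputs correspond to $W=\mathbb R$ with the trivial action.

**Definition 2.1 (Weighted Frame, after Dym et al., 2024).** A weighted frame assigns to each $x\in M$ finitely many elements $g_i(x)\in G$ and positive weights $w_i(x)$ summing to one, such that

$$\langle\Phi\rangle(x)=\sum_i w_i(x)\,g_i(x)\,\Phi\big(g_i(x)^{-1}x\big)$$

is equivariant for every $\Phi\in C^\infty(M,W)$. Its *size* is the supremum over $x$ of the number of terms. It has *order $k$* if $\langle\Phi\rangle\in C^k$ for every such $\Phi$.

No regularity is assumed of $g_i$ or $w_i$. The operator fixes every equivariant function. We write $N_k(M,W)$ for the least size of a frame of order $k$, and set $N_k(M)=N_k(M,\mathbb R)$.

Each frame defines probability measures on orbits,

$$m_x=\sum_i w_i(x)\,\delta_{g_i(x)^{-1}x}.$$

For invariant outputs, giving a frame amounts to giving such measures with $m_{gx}=m_x$, and then $\langle\Phi\rangle(x)=\int\Phi\,dm_x$.

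## 3 Methods

We define the holonomy group in Section 3.1 and state the main theorem in Section 3.2. Section 3.3 gives the lower bound, and Sections 3.4 and 3.5 give the matching construction. Unless a manifold $M$ is mentioned, $G$ is compact and acts orthogonally on $V$.

### 3.1 The Holonomy Group

Call two regular points *equivalent* if they are joined by a finite sequence of regular points in which consecutive points are aligned. Fix a regular point $x_0$, with stabilizer $H$ and equivalence class $Q$.

The group $G$ permutes the classes. Let $\Gamma=\{g:gQ=Q\}$, so that

$$y\in Q\ \text{ and }\ gy\in Q\quad\Longrightarrow\quad g\in\Gamma. \tag{1}$$

By Lemma B.1, $Q$ meets every regular orbit, and all its points have stabilizer $H$. Thus $\Gamma$ contains and normalizes $H$, and changing $x_0$ only conjugates this pair of groups.

**Definition 3.1 (Holonomy Group).** Let $K$ be the closure of $\Gamma$. The holonomy group is $K/H$, and its dimension is

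$$h(G,V)=\dim K/H=\dim Kx_0.$$

For rotations of a point cloud, $x$ and $y$ are aligned exactly when the straight motion from $x$ to $y$ has zero angular momentum. Definition 3.1 is a version of the holonomy that allows a falling cat to turn (Guichardet, 1984). Here the motions are allowed to pass through symmetric configurations.

### 3.2 Size of the Minimal Smooth Frame

Our main result is proven in Appendix B.6.

**Theorem 3.2.** *Consider either of the following settings.*

1. *$M=V$ is a representation of a compact Lie group $G$, and $h=h(G,V)$.*
2. *A Lie group $G$ acts properly and with finite type on $M$, and $h=\max_{y\in M}h(G_y,\nu_y)$.*

*There are constants $c,C>0$, depending only on the action, such that*

$$c\,k^h\le N_k(M)\le C\,k^h\qquad\text{for all }k\ge1.$$

*The frames attaining the upper bound map every $C^{k+1}$ backbone to a $C^k$ function.*

A representation is *polar* if any two points of $\nu_{x_0}$ are aligned (Dadok, 1985). In this case $K/H$ is a finite group, the *Weyl group*. Conjugation of symmetric matrices is an example, with $\nu_{x_0}$ the diagonal matrices. The following consequence is proven in Appendix B.7.

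**Corollary 3.3.** *A representation $V$ has $N_\infty(V)<\infty$ if and only if it is polar. In that case $N_k(V)=|K/H|$ for $k=\infty$ and for all sufficiently large $k$. A proper action of finite type has $N_\infty(M)<\infty$ if and only if all its slice representations are polar.*

By Lytchak and Thorbergsson (2010), the last condition says that $M/G$ is a Riemannian orbifold.

### 3.3 Lower Bound via Complexification

Zooming in on a frame of order $k$ at the origin produces measures whose moments of degree at most $k$ are polynomials in $x$. We show that, along a line joining aligned points, suitably transported moments are bounded rational functions with only real poles. Such functions are constant, so the moments are invariant under holonomy.

For a representation $U$, the equivariant polynomial maps $V\to U$ form a finitely generated module over the invariant polynomials, by Hilbert's finiteness theorem. Fix homogeneous generators $\Psi^U_a$ of degrees at most $e_U$, with $e_V\ge1$. For trivial $U$ we take $e_U=0$. The next lemma, proven in Appendix B.2, locates the poles.

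**Lemma 3.4.** *Let $x$ be regular with stabilizer $H$, let $v\in\nu_x$, and put $\ell(s)=x+sv$. For every $H$-fixed vector $u\in U$ there are real polynomials $D\ne0$ and $c_a$ such that*

$$D(s)\,gu=\sum_a c_a(s)\,\Psi^U_a\big(g\,\ell(s)\big)\qquad(g\in G,\ s\in\mathbb R).$$

*Moreover, every complex root $s$ of $D$ is real, and $\ell(s)$ is not regular at such a root.*

Let $\mathcal P_t(Z)$ be the space of restrictions to $Z$ of polynomials of degree at most $t$. We prove the following bound in Appendix B.3.

**Theorem 3.5.** *Suppose $W^H\ne0$ and $k\ge e_W$. Every frame of order $k$ on an open ball centered at the origin has size at least*

$$\dim\mathcal P_t(Kx_0)\ \ge\ \binom{t+h}{h},\qquad\text{where }\ t=\Big\lfloor\frac{k-e_W}{2e_V}\Big\rfloor,\quad h=h(G,V).$$

If $W^H=0$, then zero is the only continuous equivariant function, so this hypothesis excludes nothing of interest.

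### 3.4 Frame Construction on Slices

The Haar average $\mathcal R\Phi(x)=\int_G g\,\Phi(g^{-1}x)\,dg$ preserves smoothness but uses the whole group. In Appendix B.4, we build a finite frame that agrees with $\mathcal R$ on polynomials of degree at most $k$. Each passage from a group $L$ to a stabilizer $L_z$ costs a factor $O(k^{\dim L-\dim L_z})$, and these exponents telescope.

**Theorem 3.6.** *For all $G$, $V$ and $W$ there is a constant $C$ such that, for every $k\ge1$, some frame of size at most $Ck^{\dim G}$ maps $C^k(V,W)$ into the equivariant $C^k$ functions.*

The bound holds at every input, including those with infinite stabilizers. Together with Theorem 3.5, it gives $N_k(V,W)=\Theta(k^{\dim G})$ whenever $h(G,V)=\dim G$ and $W^H\ne0$.

### 3.5 Reduction to the Holonomy Group

For invariant outputs, we lower the exponent from $\dim G$ to $h$ in two steps. First, replace $x$ by a point of its orbit nearest to the template $x_0$; this point lies in $\nu_{x_0}\subseteq V^H$. Second, apply a frame for the action of $K/H$ on $V^H$.

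The first step is usually discontinuous. The following restriction theorem, proven in Appendix B.5, shows that the second step removes its singularities.

**Theorem 3.7.** *For every continuous $K$-invariant function $f$ on $V^H$, there is a unique $G$-invariant function $\mathcal Ef$ on $V$ that agrees with $f$ on $\nu_{x_0}$. If $f$ is a polynomial of degree at most $j$, so is $\mathcal Ef$. If $f\in C^{k+1}$, then $\mathcal Ef\in C^k$.*

## 4 Linear Algebraic Groups

### 4.1 Minimal Smooth Frames for Point Clouds

The following exponents are computed in Appendix B.8.

**Theorem 4.1.** *For each action below, $N_k=\Theta(k^h)$, with constants depending on $n$ and $d$.*

| Group | Domain | $h$ |
|---|---|---|
| $\mathrm O(d)$ or $\mathrm{SO}(d)$, with or without a factor $\mathrm S_n$ | $\mathbb R^{d\times n}$ | $\binom{\min(d,n)}2$ |
| $\mathrm E(d)$ or $\mathrm{SE}(d)$ | $\mathbb R^{d\times n}$ | $\binom{\min(d,n-1)}2$ |
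| $\mathrm E(d)$ or $\mathrm{SE}(d)$ | $n\ge2$ pairwise distinct points | $\binom{\min(d-1,n-2)}2$ |
| $\mathrm O(1,d-1)$ | $n$ vectors with timelike sum | $\binom{\min(d-1,n-1)}2$ |
| $\mathrm U(d)$ | $\mathbb C^{d\times n}$, $n>d$ | $d^2$ |
| $\mathrm U(d)$ | $\mathbb C^{d\times n}$, $n\le d$ | $n^2-1$ |
| $\mathrm O(d)$ by conjugation | symmetric matrices | $0$, with $N_\infty=d!$ |

In the first row with $n\ge d$, we have $h=\dim G$. The same rate then holds for every output representation with $W^H\neq0$.

### 4.2 Efficiency Compared to Earlier Frames

For generic clouds under $\mathrm O(3)$, Puny et al. (2022) use eight evaluations and Lin et al. (2024) use one. Neither budget allows two derivatives everywhere when $n\ge3$. Indeed, Weyl's first fundamental theorem gives $e_V=1$, so Theorem 3.5 yields

$$N_2\ge\dim\mathcal P_1(\mathrm O(3))=10.$$

Excluding collisions lowers the cost but does not bound it. For four or more distinct points in $\mathbb R^3$, collinear configurations force $N_k=\Theta(k)$.

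## 5 Permutation Group

Representations of finite groups are polar, so for a faithful one, Corollary 3.3 gives $N_k=|G|$ for large $k$. For permutations this happens already at $k=1$, as we prove in Appendix B.9.

**Theorem 5.1.** *Let $\mathrm S_n\times G'$ act on $\mathbb R^{d\times n}$, where $G'$ is any closed subgroup of $\mathrm O(d)$, or let $\mathrm S_n$ act on real symmetric $n\times n$ matrices by conjugation. Every frame that maps smooth scalar backbones to differentiable invariant functions has size at least $n!$. This remains true if negative weights are allowed. For $\mathrm S_n$ alone,*

$$N_k=n!\qquad\text{for all }1\le k\le\infty.$$

In contrast, Dym et al. (2024) preserve continuity on $\mathbb R^{d\times n}$ with $O(n^{2(d-1)})$ permutations for fixed $d$. The minimal size therefore jumps from polynomial to factorial between $C^0$ and $C^1$.

## 6 Related Work

Dym et al. (2024) is the closest earlier work. They introduce weighted frames, rule out continuous canonicalization for several actions, and bound the size of continuity-preserving frames. Their question is the case $k=0$ of ours. Pozdnyakov and Ceriotti (2023) obtain smooth rotational symmetrization from weighted families of coordinate systems, with separate treatment of collinear inputs. Theorem 4.1 shows that no frame of bounded size handles such inputs to all orders.

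Tahmasebi and Weber (2025) show that exact symmetry can require the whole of a finite group when the averaging scheme does not depend on the input. Theorem 5.1 allows arbitrary dependence on the input. Lin and Levie (2025) obtain continuity by letting the canonicalization depend on the network, which falls outside Definition 2.1.

For polar representations, the polynomial and $C^\infty$ restriction theorems are known (Dadok, 1982; Terng, 1985; Palais and Terng, 1987). They give the existence half of Corollary 3.3. Luna and Richardson (1979) prove a restriction theorem for the whole normalizer of $H$, which can be larger than $K$. The reductions of Gorodski et al. (2004) use linear subspaces, whereas the closure of $Q$ need not be linear, as the unitary example in Appendix B.8 shows.

Several ideas in our proofs are borrowed. The Laplacian induction follows Terng (1985), and the nearest-point argument is modeled on convexity proofs for spectral functions (Lewis, 1996). Procesi and Schwarz (1985) applied Kempf–Ness theory to real orbit spaces. Obtaining nodes from Carathéodory's theorem, and bounding their number by testing squares, are classical techniques in cubature (Stroud, 1971).

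## 7 Limitations

The results are theoretical, and we do not optimize the constants or the time needed to compute the frames. The lower bounds concern the worst input and arise near symmetric configurations, so they do not restrict the cost on data that stay away from such configurations. Except in Theorem 5.1, they assume positive weights. For non-trivial output representations with $h<\dim G$, a gap remains between $\Omega(k^h)$ and $O(k^{\dim G})$. Non-proper actions, such as the Lorentz action on all of $\mathbb R^{d\times n}$, are not covered.

## 8 Conclusion

Once derivatives are required, the size of a minimal frame is governed by holonomy. Finite holonomy allows infinite smoothness at a fixed cost, while holonomy of dimension $h>0$ makes $k$ derivatives cost $\Theta(k^h)$ evaluations. For permutations, the first derivative already costs the whole group.

## A Notations

| Notation | Meaning |
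|---|---|
| $\nu_x$ | Normal space to the orbit at $x$ |
| $x_0,\ H,\ Q$ | A regular point, its stabilizer, and its equivalence class |
| $\Gamma,\ K$ | The subgroup preserving $Q$, and its closure |
| $U^H$ | Vectors of $U$ fixed by $H$ |
| $B_R$ | Ball of radius $R$ centered at the origin |
| $g\cdot\Phi$ | The function $x\mapsto g\,\Phi(g^{-1}x)$ |

## B Mathematical Proofs

### B.1 Lemma B.1

**Lemma B.1.**

1. *For all $y,z\in V$, every point of $Gz$ nearest to $y$ lies in $\nu_y$.*
2. *Aligned regular points have the same stabilizer.*
3. *If $x$ is regular and $v\in\nu_x$, then $x+sv$ is regular for all $s$ outside a closed discrete set. In particular, regular points are dense in $\nu_x$.*

*Proof.* A nearest point $z'$ maximizes $\langle\cdot,y\rangle$ on $Gz$. Hence $\langle Xz',y\rangle=0$ for all $X\in\mathfrak g$, which proves part 1. For part 2, each stabilizer fixes its normal space and hence fixes the other point.

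For part 3, $G_x$ fixes the whole line. Let $y$ be any point on it, so that $v\in\nu_y$. By the slice theorem, $G_{y+\varepsilon v}\subseteq G_y$ for small $\varepsilon\ne0$. Then $G_{y+\varepsilon v}$ fixes $y$ and $v$, hence $x$. It therefore equals $G_x$, and $y+\varepsilon v$ is regular. ∎

### B.2 Proof of Lemma 3.4

We may assume $u\neq0$. Replace $G$ by its image in $\mathrm O(V\oplus U)$, and let $G_{\mathbb C}=G\exp(i\mathfrak g)$ be its complexification. We use the following theorem of Kempf and Ness (1979): if $z\in V_{\mathbb C}$ satisfies $\langle Xz,z\rangle=0$ for all $X\in\mathfrak g$ in the Hermitian inner product, then $G_{\mathbb C}z$ is Zariski closed.

Let $s$ be either non-real, or real with $\ell(s)$ regular, and put $z=\ell(s)$. We claim that the vectors $\Psi_a^U(z)$ span $U^H\otimes\mathbb C$.

The real and imaginary parts of $z$ are aligned. Thus $\langle Xz,z\rangle=0$ for all $X$, and the orbit of $z$ is closed.

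Suppose $ge^{iX}z=z$ with $g\in G$ and $X\in\mathfrak g$. Since $iX$ is Hermitian, the function $\tau\mapsto|e^{i\tau X}z|^2$ is strictly convex unless $Xz=0$. It has derivative zero at $0$ and equal values at $0$ and $1$. Hence $Xz=0$, and then $gz=z$. The common stabilizer of $\operatorname{Re}z$ and $\operatorname{Im}z$ in $G$ is $H$. So $g\in H$ and $X$ lies in the Lie algebra of $H$.

It follows that the stabilizer of $z$ in $G_{\mathbb C}$ fixes every $u'\in U^H$. The map $gz\mapsto gu'$ is therefore a well-defined morphism on the closed orbit, and it extends to a polynomial map $V_{\mathbb C}\to U_{\mathbb C}$. Averaging over $G$ makes the extension equivariant without changing its value $u'$ at $z$. The averaged map is a combination of the $\Psi_a^U$ with complex invariant coefficients. This proves the claim.

Now form the polynomial matrix with columns $\Psi^U_a(\ell(s))$, written in a basis of $U^H$. Let $D$ be the greatest common divisor of its minors of order $\dim U^H$. By the claim, $D$ vanishes only at real $s$ with $\ell(s)$ not regular. Cramer's rule and Bézout's identity give

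$$D(s)u=\sum_ac_a(s)\Psi^U_a(\ell(s)).$$

Applying $g$ completes the proof. ∎

### B.3 Proof of Theorem 3.5

Let the frame have size $N<\infty$.

**Step 1. A scaling limit.** For a scalar polynomial $p$ and a generator $\Psi=\Psi^W_a$,

$$\langle p\Psi\rangle(x)=\Big(\int p\,dm_x\Big)\Psi(x). \tag{2}$$

At each regular point some generator is nonzero, by Lemma 3.4 with $v=0$. Equivariance of (2) thus gives $m_{gx}=m_x$ for regular $x$.

Fix a free ultrafilter on the positive integers $l$. For $x\in V$, dilate $m_{x/l}$ by the factor $l$, and let $\bar m_x$ be the weak limit along the ultrafilter. Probability measures on $Gx$ with at most $N$ atoms form a compact set. So $\bar m_x$ exists and has at most $N$ atoms, and $\bar m_{gx}=\bar m_x$ for regular $x$.

Let $p$ be homogeneous, with $b=\deg p+\deg\Psi\le k$. The function (2) is $C^k$ and is $O(|x|^b)$. By Taylor's theorem, $l^b\langle p\Psi\rangle(x/l)$ converges to a polynomial. By linearity,

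$$x\mapsto\Big(\int p\,d\bar m_x\Big)\Psi^W_a(x)\quad\text{is a polynomial whenever }\deg p\le k-e_W. \tag{3}$$

**Step 2. Transported moments are constant on $Q$.** For $y\in Q$, let $\eta_y$ be the measure on $G/H$ that corresponds to $\bar m_y$ under the bijection $gH\mapsto gy$. For a homogeneous polynomial $q$ of degree $j\le2t$, put

$$A_q(y)=\int q(gx_0)\,d\eta_y(gH).$$

This is a bounded function on $Q$.

Let $x,y\in Q$ be aligned, and put $\ell(s)=x+s(y-x)$. The regular points of this line belong to $Q$. Lemma 3.4 with $U=V$ and $u=x_0$ gives, at these points,

$$D(s)^jA_q(\ell(s))=\int q\Big(\sum_ac_a(s)\Psi^V_a(z)\Big)\,d\bar m_{\ell(s)}(z).$$

The integrand is a polynomial in $(s,z)$ whose degree in $z$ is at most $je_V\le k-e_W$. By (3), the product of the left side with each $\Psi^W_a(\ell(s))$ is a polynomial in $s$.

Apply Lemma 3.4 again, to a nonzero vector of $W^H$, and call the resulting polynomial $D'$. It follows that $D'(s)D(s)^jA_q(\ell(s))$ is a polynomial.

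At every regular parameter, $A_q(\ell(s))$ therefore equals one fixed rational function whose poles are all real. This function is bounded on a dense subset of $\mathbb R$. So it has no poles, and being a bounded polynomial, it is constant. Thus $A_q(x)=A_q(y)$, and $A_q$ is constant on $Q$.

**Step 3. Counting atoms.** Write $\bar m_{x_0}=\sum_iw_i\delta_{g_ix_0}$ with $w_i>0$. For $\gamma\in\Gamma$ we have $\bar m_{\gamma^{-1}x_0}=\bar m_{x_0}$, and hence $\eta_{\gamma^{-1}x_0}=\sum_iw_i\delta_{g_i\gamma H}$. By Step 2, linearity and continuity,

$$\sum_iw_i\,q(g_i\gamma x_0)=\sum_iw_i\,q(g_ix_0)\qquad(\gamma\in K,\ \deg q\le2t).$$

Suppose that $p$ has degree at most $t$ and vanishes at all the atoms. Taking $q=p^2$ shows that $p$ vanishes on $g_1Kx_0$. Hence

$$N\ge\dim\mathcal P_t(g_1Kx_0)=\dim\mathcal P_t(Kx_0).$$

Some linear projection maps the $h$-dimensional manifold $Kx_0$ onto a subset of $\mathbb R^h$ with nonempty interior. The last dimension is therefore at least $\binom{t+h}h$. ∎

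### B.4 Proof of Theorem 3.6

For each closed subgroup $L\le G$, let $\mathcal R_L$ be its Haar average. We construct a frame for $L$ of size $O(k^{\dim L})$ whose operator $\mathcal S_L$ has the following properties.

- **(a)** $\mathcal S_L\Phi$ is $L$-equivariant for every $\Phi:V\to W$.
- **(b)** $\mathcal S_L=\mathcal R_L$ on polynomial maps of degree at most $k$.
- **(c)** $\mathcal S_L$ commutes with the substitutions $x\mapsto a+rx$, for $a\in V^L$ and $r>0$.
- **(d)** $\mathcal S_L$ maps $C^k$ to $C^k$.

A compact Lie group has no infinite strictly descending chain of closed subgroups. We may therefore assume the statement for all proper closed subgroups of $L$.

**Step 1. Cubature.** Let $L'<L$ be closed. We claim that there are $O(k^{\dim L-\dim L'})$ elements $g_j\in L$ and convex weights $w_j$ such that

$$\sum_jw_j\,\mathcal R_{L'}(g_j\cdot p)=\mathcal R_Lp\qquad(\deg p\le k). \tag{4}$$

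Consider the operators $p\mapsto\mathcal R_{L'}(g\cdot p)$ for $g\in L$. They form a compact set with Haar mean $\mathcal R_L$. By Carathéodory's theorem, it suffices to bound the dimension of the span of their matrix entries, viewed as functions of $g$.

These entries are left $L'$-invariant polynomials of degree at most $k+1$ in the matrix of $g$ on $V\oplus W$. By averaging, they extend to left $L'$-invariant polynomials on $\operatorname{End}(V\oplus W)$ with the same degree bound. They are therefore polynomials of degree at most $k+1$ in a fixed finite list of homogeneous generating invariants.

This list maps $L$ onto a semialgebraic set $Z$ of dimension at most $\dim L-\dim L'$. The Zariski closure of $Z$ has the same dimension as $Z$, so $\dim\mathcal P_{k+1}(Z)=O(k^{\dim L-\dim L'})$. This proves the claim.

**Step 2. The frame.** On $V^L$ we set $\mathcal S_L\Phi=\mathcal R_L\Phi$. There only the action on $W$ is averaged, so $(\dim W)^2+1$ group elements suffice by Carathéodory's theorem. If $V^L=V$, we are done.

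Otherwise, cover the unit sphere of $(V^L)^\perp$ by finitely many tubes $L\times_{L_z}S'_z$. Each $L_z$ is a proper subgroup. Choose a subordinate smooth invariant partition of unity $\psi_z$. These choices do not depend on $k$.

Put $S_z=V^L+\mathbb R_{>0}S_z'$, so that the open sets $LS_z\cong L\times_{L_z}S_z$ cover $V\setminus V^L$. Extend $\psi_z$ to $V\setminus V^L$ so that it is unchanged by the substitutions in (c). Using the cubature (4) for $L'=L_z$, define

$$\mathcal T_z\Phi(gy)=g\,\Big[\mathcal S_{L_z}\Big(\sum_jw_j\,g_j\cdot\Phi\Big)\Big](y)\qquad(g\in L,\ y\in S_z).$$

By (a) for $L_z$, this is well defined and $L$-equivariant. It is $C^k$ on $LS_z$ when $\Phi$ is $C^k$, because $L\to L/L_z$ has smooth local sections.

Set $\mathcal S_L\Phi=\sum_z\psi_z\mathcal T_z\Phi$ outside $V^L$. There this is a frame average whose number of terms is at most

$$\sum_zO(k^{\dim L-\dim L_z})\,O(k^{\dim L_z})=O(k^{\dim L}).$$

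Properties (a) and (c) hold by construction. Property (b) follows from (4) and from (b) for $L_z$.

**Step 3. Smoothness along $V^L$.** The operator $\mathcal D=\mathcal S_L-\mathcal R_L$ maps $C^k(V)$ to $C^k(V\setminus V^L)$, and $|\mathcal D\Phi(x)|\le2\sup_{Lx}|\Phi|$. It is thus continuous by the closed graph theorem. Near the unit sphere, $\mathcal D\Phi$ depends only on the values of $\Phi$ in $B_{3/2}$. Multiplying $\Phi$ by a fixed cutoff therefore gives

$$|\nabla^j\mathcal D\Phi(u)|\le C_k\|\Phi\|_{C^k(B_2)}\qquad(j\le k,\ u\perp V^L,\ |u|=1).$$

Let $T_a$ be the Taylor polynomial of $\Phi$ of order $k$ at $a\in V^L$. Apply the inequality to $y\mapsto(\Phi-T_a)(a+ry)$, whose norm in $C^k(B_2)$ is $o(r^k)$ as $r\to0$. By (b) and (c),

$$|\nabla^j\mathcal D\Phi(a+ru)|=o(r^{k-j}),$$

uniformly in $u$ and locally uniformly in $a$.

Extend each $\nabla^j\mathcal D\Phi$ by zero on $V^L$. The extensions are continuous, and for $j<k$ they are differentiable along $V^L$ with derivative zero. Since $\mathcal D\Phi=0$ on $V^L$, we conclude that $\mathcal D\Phi\in C^k(V)$. As $\mathcal R_L\Phi$ is also $C^k$, property (d) follows. ∎

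### B.5 Proof of Theorem 3.7

Let $\mathcal A_j$ consist of the $G$-invariant functions $F:V_{\rm reg}\to\mathbb R$ with the following property. For each regular $x$, there is a homogeneous polynomial $p_x$ of degree $j$ on $\nu_x$ such that $F=p_x$ on $\nu_x\cap V_{\rm reg}$.

In Steps 1–3, we show by induction on $j$ that every $F\in\mathcal A_j$ is the restriction of a polynomial on $V$.

**Step 1. First derivatives.** The function $F$ is homogeneous of degree $j$. Since $\nu_{x_0}$ meets every orbit, $|F(y)|\le C|y|^j$. By Lemma B.1(3), every $p_x$ satisfies the same bound. The spaces $\nu_x$ have a common dimension, so the gradients and Hessians of all the $p_x$ on $B_R$ are bounded by one constant $C_R$.

For regular $x,y\in B_R$, choose $y'\in Gy$ nearest to $x$. Then

$$|F(x)-F(y)|=|p_x(x)-p_x(y')|\le C_R|x-y|.$$

So $F$ extends continuously to $V$, and $F=p_x$ on all of $\nu_x$.

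For regular $x$, choose a complement $\mathfrak m$ in $\mathfrak g$ to the Lie algebra of $G_x$. Define $E:\mathfrak m\times\nu_x\to V$ by $E(Y,y)=e^Yy$. Then

$$F(E(Y,y))=p_x(y). \tag{5}$$

The map $E$ is a local diffeomorphism at $(0,x)$, so $F$ is smooth on $V_{\rm reg}$.

**Step 2. Second derivatives.** Let $x$ be regular with $|x|<R$. Invariance gives $\nabla F(x)\in\nu_x$. By Lemma B.1(3), we can choose $A\in(C_R,C_R+1)$ such that $x'=x+\nabla F(x)/A$ is regular. Consider

$$\varphi(y)=F(y)+\tfrac A2|y-x'|^2.$$

This function is convex on $\nu_{x'}\cap B_R$. That set contains $x$, and $\nabla\varphi(x)=0$, so $x$ minimizes $\varphi$ on it.

For any $y\in B_R$, a point $y'\in Gy$ nearest to $x'$ lies in $\nu_{x'}\cap B_R$. Thus $\varphi(y)\ge\varphi(y')\ge\varphi(x)$. Expanding this inequality, and repeating the argument for $-F$, gives

$$|F(y)-F(x)-\langle\nabla F(x),y-x\rangle|\le\tfrac12(C_R+1)|y-x|^2\qquad(y\in B_R).$$

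The continuous functions $\frac12(C_R+1)|\cdot|^2\pm F$ thus have supporting affine functions at a dense set of points, so both are convex. A function that is both semiconvex and semiconcave has a locally Lipschitz gradient. Hence $F\in C^{1,1}_{\rm loc}(V)$.

If $j\le1$, homogeneity now shows that $F$ is constant or linear.

**Step 3. The Laplacian.** Let $j\ge2$. On $V_{\rm reg}$, the function $\Delta F$ is invariant and homogeneous of degree $j-2$. By Step 2, $|\Delta F(y)|\le C|y|^{j-2}$.

Fix a regular $x$. All derivatives of $E$ at $(0,y)$ are polynomial in $y$. Differentiating (5) twice shows that $\Delta F$ agrees, at regular points of $\nu_x$ where $J\ne0$, with a rational function whose denominator is a power of

$$J(y)=\det dE_{(0,y)}.$$

Let $Y_a$ be a basis of $\mathfrak m$, and let $v\in\nu_x$. Since $dE_{(0,y)}(Y,v')=Yy+v'$, the polynomial $J(x+sv)$ is a nonzero constant times

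$$\det\big[\langle Y_ax,Y_bx\rangle+s\,\langle Y_av,Y_bx\rangle\big]_{a,b}.$$

The first matrix is positive definite. The second is symmetric, because

$$\langle Y_av,Y_bx\rangle-\langle Y_bv,Y_ax\rangle=-\langle v,[Y_a,Y_b]x\rangle=0.$$

So $J(x+sv)$ has only real roots.

On each line $x+sv$, our rational function therefore has only real poles. The bound on $\Delta F$ removes these poles and shows that the function is a polynomial in $s$ of degree at most $j-2$. Its Taylor series at $x$ thus has no terms of higher degree, so it is a polynomial on $\nu_x$. By continuity, it agrees with $\Delta F$ at all regular points of $\nu_x$. Hence $\Delta F\in\mathcal A_{j-2}$.

By induction, $\Delta F$ equals a polynomial almost everywhere. Since $F\in C^{1,1}_{\rm loc}$, the equality holds in the sense of distributions. Elliptic regularity makes $F$ smooth on $V$, and a smooth homogeneous function is a polynomial. This completes the induction.

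**Step 4. Extension of polynomials.** Let $f$ be a homogeneous $K$-invariant polynomial of degree $j$ on $V^H$. By (1), the rule $F(gy)=f(y)$ for $y\in Q$ defines an invariant function on $V_{\rm reg}$.

For $x\in Q$, we have $\nu_x\subseteq V^H$ and $\nu_x\cap V_{\rm reg}\subseteq Q$. Every regular point is a translate of such an $x$, so $F\in\mathcal A_j$. Hence $F$ is a polynomial, and it agrees with $f$ on $\nu_{x_0}$ by density. Linearity defines $\mathcal Ef$ for all $K$-invariant polynomials.

Every orbit meets $\nu_{x_0}$. The extension is therefore unique, and it does not increase the supremum norm on $B_R$. Uniform approximation by invariant polynomials defines $\mathcal Ef$ for continuous $f$.

**Step 5. Finite smoothness.** We use two classical estimates (Timan, 1963). By Jackson's theorem, a $C^{k+1}$ function can be approximated on $B_R$ within $O(l^{-k-1})$ by polynomials of degree at most $l$. By Bernstein's inequality, such a polynomial $p$ satisfies

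$$\sup_{B_{R/2}}|\nabla^ip|\le C_{i,R}\,l^i\sup_{B_R}|p|.$$

For $f\in C^{k+1}$, choose approximants $p_r$ of degree at most $2^r$, and average them over $K$. Then $\mathcal Ep_r\to\mathcal Ef$ uniformly on $B_R$, and

$$\|\mathcal Ep_{r+1}-\mathcal Ep_r\|_{C^k(B_{R/2})}=O\big(2^{rk}\,2^{-r(k+1)}\big).$$

These bounds are summable and $R$ is arbitrary, so $\mathcal Ef\in C^k$. ∎

### B.6 Proof of Theorem 3.2

**Case I. Representations.** The lower bound is Theorem 3.5. For the upper bound, apply Theorem 3.6 with order $k+1$ to $K/H$ acting on $V^H$. This gives an operator $\mathcal S$ that uses $O(k^h)$ evaluations. Choose any $c(x)\in Gx\cap\nu_{x_0}$, and set

$$\langle\Phi\rangle(x)=\mathcal S\big(\Phi|_{V^H}\big)(c(x)).$$

This is a convex combination of $O(k^h)$ values of $\Phi$ on $Gx$. It equals $\mathcal E\mathcal S(\Phi|_{V^H})(x)$. By Theorem 3.7, it is invariant and $C^k$ whenever $\Phi\in C^{k+1}$.

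**Case II. Proper actions.** For the upper bound, identify each slice $\nu_y$ with a submanifold of its tube. Restrict the backbone to $\nu_y$, apply Case I, and extend invariantly to the tube. By finite type, these frames have size at most $Ck^h$ with one constant $C$.

Choose a locally finite invariant refinement of the cover by tubes, with multiplicity at most $\dim M+1$. Combining the frames by a subordinate smooth invariant partition of unity gives a frame of order $k$ and size at most $(\dim M+1)Ck^h$.

For the lower bound, take a frame of order $k$ and size $N$, and a point $y$ with $h(G_y,\nu_y)=h$. After moving $y$ within its orbit, we may assume that it is an atom of $m_y$.

A local trivialization of $G\times_{G_y}\nu_y\to G/G_y$ gives a neighborhood $O$ of $y$ and a smooth map $r:O\to\nu_y$ that keeps each point in its $G$-orbit. Let $\chi\ge0$ be smooth and compactly supported in $O$, with $\chi(y)>0$. Then $\langle\chi\rangle$ is positive near $y$. For $v$ in a small ball of $\nu_y$, define

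$$\int f\,dm'_v=\frac{\langle\chi\cdot(f\circ r)\rangle(v)}{\langle\chi\rangle(v)}.$$

Each $m'_v$ is a probability measure on $G_yv$ with at most $N$ atoms. For smooth $f$, the right side is $G_y$-invariant and $C^k$. Theorem 3.5 applied to $(G_y,\nu_y)$ gives $N\ge ck^h$. ∎

### B.7 Proof of Corollary 3.3

We first show that $h(G,V)=0$ if and only if $V$ is polar.

If $V$ is polar, then $\nu_y=\nu_{x_0}$ for every regular $y\in\nu_{x_0}$, by equality of dimensions. Thus $Q\subseteq\nu_{x_0}$. The compact manifold $Kx_0$ lies in both $Gx_0$ and $\nu_{x_0}$, which meet orthogonally, so it is finite.

Conversely, suppose $K/H$ is finite. By (1) and Lemma B.1(1), $Q$ lies in $K\nu_{x_0}$, which is a finite union of subspaces. For regular $y\in\nu_{x_0}$, the space $\nu_y$ lies in the closure of $Q$, so it is one of these subspaces. By continuity, $\nu_y=\nu_{x_0}$ for $y\in\nu_{x_0}$ near $x_0$. Bilinearity then shows that any two points of $\nu_{x_0}$ are aligned.

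If $h>0$, Theorem 3.2 gives $N_\infty=\infty$. If $V$ is polar, take $\mathcal S$ in Appendix B.6 to be the uniform average over $K/H$. By Theorem 3.7, this gives a frame of order $\infty$ and size $|K/H|$. Theorem 3.5 gives the matching lower bound once $t\ge|K/H|-1$, since polynomials of that degree interpolate any function on $Kx_0$.

For a proper action with polar slices, these frames combine as in Case II of Appendix B.6. ∎

### B.8 Proof of Theorem 4.1

**Identity components.** We first show that $h(G,V)=h(G^0,V)$, where $G^0$ is the identity component. Alignment is the same for both groups, and $G$-regular points are $G^0$-regular. Take $x_0$ to be $G$-regular. The finite-index subgroup $\Gamma(G)\cap G^0$ of $\Gamma(G)$ lies in $\Gamma(G^0)$, so $h(G,V)\le h(G^0,V)$.

Conversely, let $x_0,\dots,x_p=\gamma x_0$ be a sequence of consecutively aligned $G^0$-regular points. Normal spaces vary continuously among such points. By Lemma B.1(3), we can perturb $x_1,\dots,x_p$ in turn, by arbitrarily small amounts, into a consecutively aligned $G$-regular sequence.

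Append a point of $Gx_0$ nearest to the new endpoint. It belongs to $\Gamma(G)x_0$ and is arbitrarily close to $\gamma x_0$. Hence $K(G^0)x_0\subseteq K(G)x_0$, which proves the equality. Adding a trivial summand to $V$ also leaves $h$ unchanged, directly from the definition.

**Orthogonal groups.** It suffices to treat $\mathrm O(d)$. Matrices $x,y$ are aligned if and only if $yx^T$ is symmetric, and the regular matrices are those of rank $r=\min(d,n)$. Let $x_0$ be $I_r$ padded with zeros, so that $H=\mathrm O(d-r)$. Then

$$Kx_0\subseteq Gx_0\cap V^H=\mathrm O(r)x_0.$$

Every reflection $\sigma\in\mathrm O(r)$ is symmetric, so $\sigma x_0$ is aligned with $x_0$. Reflections generate $\mathrm O(r)$, and thus $h=\binom r2$.

**Euclidean and Lorentz groups.** Centering identifies $\mathbb R^{d\times n}$ with $\mathrm E(d)\times_{\mathrm O(d)}\mathbb R^{d\times(n-1)}$. At a configuration whose affine span has dimension $j$, the stabilizer is $\mathrm O(d-j)$. The condition that $yx^T$ be symmetric shows that the slice is $\mathbb R^{(d-j)\times(n-1-j)}$ plus a trivial summand.

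So the action is proper and has finite type. The exponent is largest at $j=0$, or at $j=1$ if the points are distinct. The same computation applies to $\mathrm{SE}(d)$.

For the Lorentz group, moving the sum of the vectors to the positive time axis identifies the domain with

$$\mathrm O(1,d-1)\times_{\mathrm O(d-1)}\big(\mathbb R_{>0}\times\mathbb R^{n-1}\times\mathbb R^{(d-1)\times(n-1)}\big).$$

The preceding slice computation applies with $d-1$ in place of $d$.

**Unitary group.** Now $x,y$ are aligned if and only if $yx^*$ is Hermitian. Use the same $x_0$. The reflections $I-2uu^*$, for unit vectors $u\in\mathbb C^r$, lie in $\Gamma$. They generate $\{g\in\mathrm U(r):\det g=\pm1\}$.

If $n\le d$, then $Q\subseteq V^H=\mathbb C^{n\times n}$. Alignment makes $\det y\,\overline{\det x}$ real, so every matrix in $Q$ has real determinant. Hence $h=n^2-1$.

If $n>d$, replace the last row $e_d^T$ of $x_0$ first by $e_{d+1}^T$ and then by $e^{i\theta}e_d^T$. Both steps join aligned regular points. Hence $\Gamma=\mathrm U(d)$ and $h=d^2$.

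**Symmetric matrices.** Two symmetric matrices are aligned if and only if they commute, and the regular ones have distinct eigenvalues. For diagonal $x_0$, the class $Q$ consists of the regular diagonal matrices. Thus $K/H=\mathrm S_d$, and Corollary 3.3 gives $N_\infty=d!$. ∎

### B.9 Proof of Theorem 5.1

**Step 1. Reduction to $\mathbb R^n$.** Let $t\in(0,\infty)^n$. For point clouds, fix a unit vector $e$ and define

$$\pi(x)=(|x_1|^2,\dots,|x_n|^2),\qquad\sigma(t)=(\sqrt{t_1}\,e,\dots,\sqrt{t_n}\,e).$$

For matrices, let $\pi$ extract the diagonal and let $\sigma(t)=\operatorname{diag}(t)$.

The measure $\mu_t=\pi_*m_{\sigma(t)}$, which may be signed, has total mass one and is supported on $\mathrm S_nt$. For smooth $f$, the function

$$\mathcal Sf(t)=\int f\,d\mu_t=\langle f\circ\pi\rangle(\sigma(t))$$

is symmetric and differentiable. It suffices to find $t$ such that $\mu_t$ has $n!$ atoms.

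**Step 2. Separating one coordinate at a time.** For $j=0,\dots,n-1$, we find a point

$$a=(t_1,\dots,t_j,1,\dots,1),$$

with $t_1,\dots,t_j,1$ distinct, such that $\mu_a$ gives nonzero mass to every point of $\mathrm S_na$. For $j=0$, the orbit is a single point.

Suppose that $a$ has been found for some $j\le n-2$. Take $b\in\mathrm S_na$, with mass $w\ne0$, and an index $i$ with $b_i=1$. Let $\chi$ be smooth, equal to one near $b$, and equal to zero near the other points of the orbit. Put

$$F=\mathcal S\big((z_i-1)\chi(z)\big),\qquad u=e_{j+1}+\dots+e_n.$$

For small $\varepsilon$, the only permutation of $a+\varepsilon u$ near $b$ has $i$-th coordinate $1+\varepsilon$. By continuity of $\mathcal S\chi$,

$$F(a+\varepsilon u)=\varepsilon\,\mathcal S\chi(a+\varepsilon u)=\varepsilon w+o(\varepsilon).$$

Since $F$ is symmetric and differentiable, its last $n-j$ partial derivatives at $a$ are equal and sum to $w$.

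The permutations of $a+\varepsilon e_{j+1}$ near $b$ are the points $b+\varepsilon e_l$ with $b_l=1$. Only $l=i$ contributes to $F$, so

$$\mu_{a+\varepsilon e_{j+1}}(\{b+\varepsilon e_i\})=\frac{F(a+\varepsilon e_{j+1})}{\varepsilon}\ \longrightarrow\ \frac{w}{n-j}\ne0.$$

Every permutation of $a+\varepsilon e_{j+1}$ has the form $b+\varepsilon e_i$ for one of finitely many pairs $(b,i)$. For small $\varepsilon>0$, all of them therefore have nonzero mass. This completes the induction.

At $j=n-1$, the orbit has $n!$ points, which proves the lower bound. For $\mathrm S_n$ alone, full group averaging attains it and preserves every order of smoothness. ∎
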